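\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}_{22}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}

\title{Characterizing the Possible Behaviors of Temporal Difference Learning:\\
On-Policy TD(0) Simulates Every Markov Jump Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Syed showed that temporal difference (TD) learning with linear function approximation is a Markov jump linear system (MJLS), so that one spectral radius decides its mean square stability. They left open how this spectral radius behaves when the learning rate is not small. We answer the question for on-policy TD(0) by proving a converse to their observation. For features of norm at most one, there is an explicit critical learning rate, asymptotic to $\sqrt{2(1-\gamma)}$ as the discount factor $\gamma$ tends to one, above which TD(0) is universal. It simulates every MJLS with invertible modes exactly, using one extra feature. Moreover, a single problem can approximate a different, arbitrarily prescribed MJLS at each learning rate of an interval. From this we determine exactly which sets occur as the set of stable learning rates, show that the convergence rate and the steady state error can have unrelated and arbitrary continuous profiles, and prove that boundedness of all error moments is undecidable. Almost sure convergence is undecidable too if the learning rate is also at least $1/(1+\gamma)$. The boundary is sharp: below it, the convergence rate obeys a Harnack inequality whose constant does not depend on the chain or the features.
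\end{abstract}

\section{Introduction}

Temporal difference learning \cite{sutton} is the basic method for policy evaluation. With linear features, on-policy data and suitably decaying learning rates, it converges \cite{tvr}. In practice the learning rate $\alpha$ is often a constant found by trial, and one would like to know how the behavior of the method can depend on it. For IID transitions the picture is simple. The stable learning rates form an interval, and Kobeissi and Berthier \cite{kb} have obtained convergence rates throughout the optimal range $\alpha<2/(1+\gamma)$. For data from a single trajectory, the available analyses let the learning rate decay, discard samples, or require $\alpha$ to be small in terms of the chain \cite{sy,durmus,huo,samsonov,lo}.

An exception is the work of Hu and Syed \cite{hs}. They view TD learning as a Markov jump linear system and derive formulas for its first two moments that are exact for every $\alpha$. Stability is equivalent to $\sigma(\HH)<1$, where $\sigma$ is the spectral radius and $\HH$ is an explicit matrix. They ask which $\alpha$ satisfy this condition, expand $\sigma(\HH)$ around $\alpha=0$, and leave its interpretation for larger $\alpha$ as an open problem. There is reason to hope for a simple answer, because TD(0) looks like a very special MJLS. Each mode is a rank-one perturbation of the identity, consecutive modes share a feature vector, and the averaged dynamics are always stable.

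Our main finding is that above a critical learning rate $\alpha_*(\gamma)$, this special structure imposes no restriction on the dynamics. The contributions are as follows.
\begin{enumerate}
\item We prove that on-policy TD(0) simulates arbitrary jump systems precisely when $\alpha>\alpha_*$. One problem can simulate a prescribed continuous family of systems, with $\alpha$ selecting the member (Theorem~\ref{thm:univ}).
\item We characterize the sets $\{\alpha:\sigma(\HH)\ge 1\}$ completely. They are exactly the unbounded finite unions of closed intervals in $(\alpha_*,\infty)$. The mixing time need not grow with the number of intervals (Theorem~\ref{thm:sets}). Above $\alpha_*$, the convergence rate and the steady state error can be prescribed independently (Corollary~\ref{cor:curves}).
\item We show that the exact moment analysis of \cite{hs} cannot be extended to a test for boundedness of all moments, or for almost sure convergence. Both properties are undecidable, with eleven and four features respectively (Theorem~\ref{thm:undec}).
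\item Below $\alpha_*$, we show that the convergence rate is the restriction of a nonnegative superharmonic function. As a result, every learning rate is within a problem-independent factor of the average speed over its octave (Theorem~\ref{thm:below}).
\end{enumerate}

The closest result on stability regions that we know is by Antrobius and Zhang \cite{az}. For the mean ODE of off-policy differential TD, they show that the stable values of an auxiliary gain form a finite union of intervals, and they give an example with two components. In our setting the mean ODE is always stable. Srikant and Ying \cite{sy} showed that high moments of linear stochastic approximation can be infinite. Undecidability is classical for unstructured matrix products \cite{paterson,tb,bt}, and is known for learning in games \cite{afp}. Our results on profiles are similar in spirit to the theorem that GMRES can have any nonincreasing convergence curve \cite{gps}.

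\section{Background}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $e_i$ for the standard basis vectors, $\otimes$ for the Kronecker product, and $\diag$ for block diagonal matrices. For a unit vector $u$, let $\Pi_u=I-uu^\tp$. A contraction is a matrix of norm at most one. The discount factor $\gamma\in(0,1)$ is fixed throughout.

\subsection{Markov jump linear systems}
Let $\{z^k\}$ be a finite Markov chain with transition matrix $P=(p_{ij})$. An MJLS with constant input is a recursion $\xi^{k+1}=H_{z^k}\xi^k+G_{z^k}$. Put
\[
\HH=(P^\tp\otimes I)\diag(H_i\otimes H_i),
\]
and call the system \emph{stable} if $\sigma(\HH)<1$. By \cite[Theorem 3.9]{costa},
\begin{equation}\label{eq:mss}
\sigma(\HH)<1\iff \textstyle\sum_k\E\norm{\xi^k}^2<\infty\ \text{ for every }(\xi^0,z^0)\text{ when all }G_i=0.
\end{equation}
If the modes are IID with probabilities $p_i$, then $\sigma(\HH)=\sigma(\sum_ip_iH_i\otimes H_i)$.

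\subsection{TD learning as a jump system}
An \emph{instance} consists of a finite, irreducible, aperiodic Markov chain $\{s^k\}$, rewards $r(s)\in\R$, and features $\phi(s)$ that span $\R^d$ and satisfy $\norm{\phi(s)}\le1$. The TD(0) iteration is
\begin{equation}\label{eq:td}
\theta^{k+1}=H\big(\phi(s^k),\phi(s^{k+1})\big)\theta^k+\alpha r(s^k)\phi(s^k),\qquad H(\phi,\psi)=I-\alpha\phi(\phi-\gamma\psi)^\tp ,
\end{equation}
with deterministic $\theta^0$. The projected Bellman equation has a unique solution $\theta^*$ \cite{tvr}. It is zero exactly when $\sum_s\pi(s)r(s)\phi(s)=0$, where $\pi$ is the stationary distribution.

As in \cite{hs}, the error $\theta^k-\theta^*$ is an MJLS whose mode $z^k=(s^k,s^{k+1})$ ranges over the transitions of positive probability. We study the rate, the unstable set and the steady state error,
\[
R(\alpha)=-\log\sigma(\HH(\alpha)),\qquad
\mathcal U=\{\alpha>0:\sigma(\HH(\alpha))\ge1\},\qquad
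\delta^\infty(\alpha)=\lim_{k\to\infty}\E\norm{\theta^k-\theta^*}^2 .
\]
The last limit exists for $\alpha\notin\mathcal U$ \cite{hs}.

\begin{rem}[The IID case]\label{rem:iid}
If transitions are drawn independently from their stationary law, the stable learning rates form an interval starting at zero. Indeed, stability means that $\E[H^\tp VH]\prec V$ for some $V\succ0$, and the left side is convex in $\alpha$ and equals $V$ at $\alpha=0$. The interval contains $(0,2/(1+\gamma))$. To see this, take $V=I$ and note that $v=\phi(s)^\tp\theta$ and $v'=\phi(s')^\tp\theta$ satisfy $\E(v-\gamma v')^2\le(1+\gamma)\E[v(v-\gamma v')]$ and $\E[v(v-\gamma v')]\ge(1-\gamma)\E v^2$.
\end{rem}

\section{A converse jump system perspective for TD learning}

Define the critical learning rate
\begin{equation}\label{eq:crit}
\alpha_*=\begin{cases}
\dfrac{2}{1+3\gamma}, & \gamma\le 1/\sqrt3,\\[3mm]
\dfrac{2\sqrt{1-\gamma^2}}{\sqrt{1-\gamma^2}+\sqrt{1+3\gamma^2}}, & \gamma\ge1/\sqrt3 .
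\end{cases}
\end{equation}
It is about $0.381$, $0.133$ and $0.044$ for $\gamma=0.9$, $0.99$ and $0.999$, and is always less than $2/(1+\gamma)$.

\paragraph{Episodes.} An \emph{episode} is a finite list $(\phi_1,r_1),\dots,(\phi_\ell,r_\ell)$ with $\norm{\phi_j}\le1$. Rewards are zero unless specified. As usual, an episode ends in a terminal state with zero feature. Running \eqref{eq:td} through it gives an affine map
\[
\theta\mapsto W(\alpha)\theta+g(\alpha),\qquad W(\alpha)=H(\phi_\ell,0)H(\phi_{\ell-1},\phi_\ell)\cdots H(\phi_1,\phi_2).
\]
Since $H(0,\psi)=I$, joining two episodes with the entry $(0,0)$ between them composes their maps. An episode is \emph{balanced} if $\sum_jr_j\phi_j=0$.

\paragraph{Episodic instances.} Take $n$ balanced episodes whose features together span $\R^d$, an irreducible $n\times n$ transition matrix $P$, and $\eta\in(0,1)$. Create one state for each entry of each episode, and terminal states $o_1,\dots,o_n$ with zero feature and reward. At $o_i$ the chain waits with probability $1-\eta$ and otherwise enters episode $i$. It traverses this episode in order and then moves to $o_j$ with probability $p_{ij}$. This is an instance. The states of one episode have equal stationary probability, so $\theta^*=0$. If $x^t$ is the TD estimation error at the start of the $t$-th episode and $i_t$ is the index of that episode, then $\{i_t\}$ has transition matrix $P$ and
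\begin{equation}\label{eq:sampled}
x^{t+1}=W_{i_t}(\alpha)x^t+g_{i_t}(\alpha).
\end{equation}
Our main theorem says that \eqref{eq:sampled} can be any MJLS.

\begin{thm}\label{thm:univ}
Let $P$ be an irreducible $n\times n$ transition matrix and let $m\ge1$.
\begin{enumerate}
\item[(a)] Let $\alpha>\alpha_*$, let $H_i\in\R^{m\times m}$ be invertible, and let $G_i\in\R^m$. There is an episodic instance with $d=m+1$ such that
\[
W_i(\alpha)=\bmat{H_i&0\\0&\nu_i},\qquad g_i(\alpha)=\bmat{G_i\\0},\qquad|\nu_i|\le\tfrac12 .
\]
If also $\alpha\ge1/(1+\gamma)$, the $H_i$ may be singular.
\item[(b)] Let $J\subset(\alpha_*,\infty)$ be a compact interval, let $H_i:J\to\R^{m\times m}$ and $G_i:J\to\R^m$ be continuous, and let $\epsilon>0$. There is one episodic instance with $d=m+3$ such that, for all $i$ and all $\alpha\in J$,
\[
\left\|W_i(\alpha)-\bmat{H_i(\alpha)&0\\0&0}\right\|\le\epsilon,\qquad
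\left\|g_i(\alpha)-\bmat{G_i(\alpha)\\0}\right\|\le\epsilon .
\]
\item[(c)] If $\alpha\le\alpha_*$, every episode has $\norm{W(\alpha)}\le1$. Hence $\alpha_*$ cannot be lowered in (a) or (b).
\end{enumerate}
\end{thm}
\begin{proof}
We outline the argument here and give it in full in Section~\ref{app:univ}. Repeating one feature approximates an orthogonal projection. Products of projections then approximate all constant contractions, provided one coordinate is used as scratch space. For each $\alpha>\alpha_*$, a dissipativity argument produces an episode that amplifies some direction. The scalar gains obtained in this way can be multiplied and, with two more coordinates, averaged. A polynomial in these gains with very small coefficients is close to $1$ on $J$, and this makes every continuous gain available. An open mapping argument removes the error when $\alpha$ is fixed.
\end{proof}

\begin{rem}[Sources of the techniques]
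Rotation by a sequence of nearby projections is the quantum Zeno construction \cite{av}; see also \cite{oikhberg}. Averaging with auxiliary coordinates follows the linear combination of unitaries \cite{cw}. Steering a continuum of systems with one input is the viewpoint of ensemble control \cite{lk}. The value \eqref{eq:crit} comes from an elementary storage function computation \cite{willems}, related to the pathwise potential argument that Schapire and Warmuth \cite{sw} gave for a variant of TD. We derive it in order to locate the boundary; our subject is what happens on the two sides.
\end{rem}

\section{Analysis below the critical learning rate}

We begin with the side on which the dependence on $\alpha$ is constrained.

\begin{thm}\label{thm:below}
(a) If $0<\alpha\le\alpha_*$, every instance is stable and $\sup_k\E\norm{\theta^k}^q<\infty$ for all $q\ge1$.

(b) For each $a_0<\alpha_*$ there is $C=C(\gamma,a_0)$ such that every instance and every $a\in(0,a_0]$ satisfy
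\begin{equation}\label{eq:harnack}
\frac2a\int_{a/2}^aR(\alpha)\,d\alpha\ \le\ C\min_{a/2\le\alpha\le a}R(\alpha).
\end{equation}
\end{thm}
\begin{proof}
See Section~\ref{app:below}. Part (a) follows from a mode-dependent quadratic Lyapunov function. The same function works for complex $\alpha$ near the real axis, so $R$ is nonnegative and superharmonic there. This use of subharmonicity follows its use for Lyapunov exponents \cite{cs}.
\end{proof}

\paragraph{Tuning the learning rate.} Suppose one tests a single, arbitrary value of $\alpha$ in each octave $[a/2,a]$. By \eqref{eq:harnack} and Markov's inequality, the learning rates that are $t$ times faster than the tested one occupy at most a fraction $C/t$ of the octave. This holds whatever the dimension, conditioning and mixing time. In particular, it holds far outside the range in which the first order expansion of \cite{hs} is accurate.

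\section{Analysis above the critical learning rate}

We now turn to the consequences of universality. The first one describes all possible answers to the question of which $\alpha$ give $\sigma(\HH)<1$. A single point counts as a closed interval here.

\begin{thm}\label{thm:sets}
A set $\mathcal U\subset(0,\infty)$ is the unstable set of some instance if and only if it is unbounded and is a finite union of closed intervals contained in $(\alpha_*,\infty)$. The instance can be chosen with mixing time bounded in terms of $\gamma$ and the smallest and largest finite endpoints of $\mathcal U$ only.
\end{thm}
\begin{proof}
See Section~\ref{app:sets}. Each interval is produced by mixing four fixed episodes. A fixed point argument selects the mixing probabilities so that the endpoints are exact.
\end{proof}

\paragraph{Stability regions for TD learning.} For $\gamma=0.99$, for example, there is an instance that is unstable exactly on $[0.14,0.2]\cup\{0.3\}\cup[0.5,\infty)$. Halving the stable learning rate $0.32$ destabilizes it. By Remark~\ref{rem:iid}, IID sampling of the same transitions is stable for all $\alpha\le1$. The last statement of the theorem shows that arbitrarily many such alternations can occur within a fixed range of $\alpha$ while the mixing time stays bounded.

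\paragraph{Convergence rate and steady state error.} For small $\alpha$, a faster rate is paid for with a larger steady state error \cite{hs}. Above $\alpha_*$ the two profiles are unrelated.

\begin{cor}\label{cor:curves}
Let $J\subset(\alpha_*,\infty)$ be a compact interval, let $f_1:J\to\R$ and $f_2:J\to[0,\infty)$ be continuous, and let $\epsilon>0$. There are an instance with $d=4$ and a time scale $T>0$ such that $|TR-f_1|\le\epsilon$ on $J$. If $f_1>0$, the instance can also be chosen stable on $J$ with $|\delta^\infty-f_2|\le\epsilon$ on $J$.
\end{cor}
\begin{proof}
After changing $T$ and $\epsilon$ we may assume $|f_1|<1$. Apply Theorem~\ref{thm:univ}(b) with $n=m=1$, $H_1=\sqrt{1-f_1}$ and $G_1=(1-H_1)\sqrt{f_2}$. We get an episode, of length $\ell$ say, for which $1-\sigma(W)^2$ is uniformly as close to $f_1$ as we wish. Following an eigenvector of $\HH$ once around the episode shows that $\lambda\ne0$ is an eigenvalue exactly when $\lambda^\ell(\lambda-1+\eta)/\eta$ is an eigenvalue of $W\otimes W$. The number $\sigma(W)^2$ is an eigenvalue of $W\otimes W$ of largest modulus. Hence $\sigma(\HH)$ is the root $\lambda\ge1-\eta$ of
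\[
\lambda^\ell(\lambda-1+\eta)=\eta\,\sigma(W)^2 .
\]
It follows that $R/\eta\to1-\sigma(W)^2$ uniformly on $J$ as $\eta\to0$. Take $T=1/\eta$.

If $f_1>0$, we may assume $\sigma(W)<1$ on $J$, so the instance is stable there. Then $x^t\to\bar x=(I-W)^{-1}g$, and $\norm{\bar x}^2$ is uniformly close to $f_2$. Let $\bar x_s$ be the iterate at state $s$ when the episode starts from $\bar x$. By bounded convergence, $\delta^\infty=\sum_s\pi(s)\norm{\bar x_s}^2$. The $\bar x_s$ do not depend on $\eta$ and $\pi(o_1)=1/(1+\eta\ell)$, so $\delta^\infty\to\norm{\bar x}^2$ uniformly as $\eta\to0$.
\end{proof}

In particular, no inequality like \eqref{eq:harnack} holds on any interval above $\alpha_*$.

\paragraph{Limits of exact analysis.} The condition $\sigma(\HH)<1$ can be checked by a finite computation. One might hope for similar exact tests for the tails of the error and for sample path convergence. No such tests exist.

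\begin{thm}\label{thm:undec}
Fix rational $\gamma$ and rational $\alpha>\alpha_*$. Consider instances with zero rewards, rational transition probabilities and real algebraic features.
\begin{enumerate}
\item[(a)] Given a stable instance with $d=11$ and an initial condition, it is undecidable whether $\sup_k\E\norm{\theta^k}^q<\infty$ for all $q\ge1$.
\item[(b)] Suppose also $\alpha\ge1/(1+\gamma)$. Given an instance with $d=4$, it is undecidable whether $\theta^k\to\theta^*$ almost surely from every initial condition.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{app:undec}. Part (b) uses matrix mortality \cite{paterson}, as in \cite{tb}. Part (a) uses a test-and-restart construction in the spirit of \cite{bt}, redesigned so that all modes are invertible.
\end{proof}

For $\alpha\le\alpha_*$ the answer to both questions is always yes, by Theorem~\ref{thm:below}(a) and \eqref{eq:mss}. Thus problem (a) passes from trivial to undecidable exactly at $\alpha_*$.

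\paragraph{Scope and algorithm design.} Our instances are episodic tasks with long, carefully designed episodes, and we give no estimate of their size. They do not describe typical problems. They show that a tuning rule for $\alpha>\alpha_*$ that relies on monotone stability, or on a unimodal rate or error curve, needs assumptions beyond ergodicity and on-policy sampling. We do not know whether reversibility of the chain would suffice, nor whether almost sure convergence is decidable when $\alpha_*<\alpha<1/(1+\gamma)$.

{\small
\begin{thebibliography}{99}
\bibitem{av} Y. Aharonov and M. Vardi. Meaning of an individual ``Feynman path''. \emph{Phys. Rev. D}, 21, 1980.
\bibitem{afp} G. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871.
\bibitem{az} D. Antrobius and S. Zhang. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.
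\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2006.
\bibitem{bt} V. Blondel and J. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.}, 41, 2000.
\bibitem{cw} A. Childs and N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Inf. Comput.}, 12, 2012.
\bibitem{costa} O. Costa, M. Fragoso, and R. Marques. \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{cs} W. Craig and B. Simon. Subharmonicity of the Lyaponov index. \emph{Duke Math. J.}, 50, 1983.
\bibitem{durmus} A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai. On the stability of random matrix product with Markovian noise: application to linear stochastic approximation and TD learning. \emph{COLT}, 2021.
\bibitem{gps} A. Greenbaum, V. Pt\'ak, and Z. Strako\v{s}. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.}, 17, 1996.
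\bibitem{hs} B. Hu and U. A. Syed. Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory. \emph{NeurIPS}, 2019.
\bibitem{huo} D. Huo, Y. Chen, and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
\bibitem{kb} Z. Kobeissi and \'E. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
\bibitem{lo} W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981.
\bibitem{lk} J.-S. Li and N. Khaneja. Control of inhomogeneous quantum ensembles. \emph{Phys. Rev. A}, 73, 2006.
\bibitem{oikhberg} T. Oikhberg. Products of orthogonal projections. \emph{Proc. Amer. Math. Soc.}, 127, 1999.
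\bibitem{paterson} M. Paterson. Unsolvability in $3\times3$ matrices. \emph{Stud. Appl. Math.}, 49, 1970.
\bibitem{post} E. Post. A variant of a recursively unsolvable problem. \emph{Bull. Amer. Math. Soc.}, 52, 1946.
\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{samsonov} S. Samsonov, D. Tiapkin, A. Naumov, and E. Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. \emph{COLT}, 2024.
\bibitem{sw} R. Schapire and M. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. \emph{Machine Learning}, 22, 1996.
\bibitem{sy} R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. \emph{COLT}, 2019.
\bibitem{sutton} R. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3, 1988.
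\bibitem{tb} J. Tsitsiklis and V. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. \emph{Math. Control Signals Systems}, 10, 1997.
\bibitem{tvr} J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem{willems} J. Willems. Dissipative dynamical systems, Part I. \emph{Arch. Rational Mech. Anal.}, 45, 1972.
\end{thebibliography}}

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}
\numberwithin{equation}{section}
\numberwithin{lem}{section}

\section{Dissipation and amplification}

Both sides of the transition are governed by the quadratic form
\[
Q_{\alpha,\rho,\mu}(v,\tau)=2v\tau-\alpha\tau^2+\frac{\rho}{\gamma^2}(v-\mu\tau)^2-\rho v^2 .
\]

\begin{lem}\label{lem:form}
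There is $\rho\ge0$ such that $Q_{\alpha,\rho,\mu}$ is positive semidefinite for both $\mu=1\pm\alpha\gamma$ if and only if $\alpha\le\alpha_*$. For $\alpha=\alpha_*$ there is such a value $\rho_*$ with $0<\alpha_*\rho_*<1$, and $Q_{\alpha_*,\rho_*,\mu}$ is positive definite whenever $|\mu-1|<\alpha_*\gamma$.
\end{lem}
\begin{proof}
The form is indefinite for $\rho=0$. For $\rho>0$ its $v^2$ coefficient is positive and its determinant is $-\rho\gamma^{-2}h(\rho,\mu)$, where
\[
h(\rho,\mu)=\rho\mu^2-2\mu+\gamma^2/\rho+\alpha(1-\gamma^2).
\]
So we need $h(\rho,\mu_\pm)\le0$ for $\mu_\pm=1\pm\alpha\gamma$. We have $h(\rho,\mu_+)-h(\rho,\mu_-)=4\alpha\gamma(\rho-1)$, and $h(\rho,\mu_+)$ is increasing for $\rho\ge1$. The condition therefore reduces to $\min_{0<\rho\le1}h(\rho,\mu_-)\le0$. It fails if $\mu_-\le0$. Otherwise the minimum equals
\[
\begin{cases}
(1-\gamma)\big((1+3\gamma)\alpha-2\big),\ \text{attained at }\rho=\gamma/\mu_-, &\text{if }\alpha\le(1-\gamma)/\gamma,\\
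\gamma^2\alpha^2-(1-\gamma^2)(1-\alpha),\ \text{attained at }\rho=1,&\text{if }\alpha\ge(1-\gamma)/\gamma .
\end{cases}
\]
This function of $\alpha$ is continuous and strictly increasing, and equals $(1-\gamma)(1-3\gamma^2)/\gamma$ at the junction. Its zero is therefore \eqref{eq:crit}. On the first branch $\alpha_*\rho_*=2\gamma/(1+\gamma)<1$, and on the second $\alpha_*\rho_*=\alpha_*<1$. The last claim holds because $h$ is strictly convex in $\mu$.
\end{proof}

\begin{lem}\label{lem:lyap}
Let $\alpha=\alpha_*$ and $V(\theta,\phi)=\norm\theta^2-\alpha\rho_*(\phi^\tp\theta)^2$. If $\norm\phi,\norm\psi\le1$ and $\theta^+=H(\phi,\psi)\theta$, then $V(\theta^+,\psi)\le V(\theta,\phi)$. Equality implies $\phi^\tp\theta=0$ and $\theta^+=\theta$.
\end{lem}
\begin{proof}
Put $v=\phi^\tp\theta$, $\tau=(\phi-\gamma\psi)^\tp\theta$ and $\mu=1+\alpha\gamma\phi^\tp\psi$. Then $\theta^+=\theta-\alpha\tau\phi$ and $\gamma\psi^\tp\theta^+=v-\mu\tau$. Hence
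\[
V(\theta,\phi)-V(\theta^+,\psi)\ge\alpha\,Q_{\alpha,\rho_*,\mu}(v,\tau).
\]
If $|\phi^\tp\psi|<1$, Lemma~\ref{lem:form} gives the claim. Otherwise $\psi=\pm\phi$ is a unit vector and $\tau=(1\mp\gamma)v$. The left side then equals $(1-\alpha\rho_*)\big(1-(1-\alpha(1\mp\gamma))^2\big)v^2$, which is positive for $v\neq0$ because $\alpha_*<2/(1+\gamma)$.
\end{proof}

\begin{lem}\label{lem:amp}
For each $\alpha>\alpha_*$ there is an episode in $\R^2$ with $\norm{W(\alpha)e_1}>1$.
\end{lem}
\begin{proof}
Consider real sequences $(v_k,\tau_k)_{k=1}^\ell$, $\ell\ge1$, such that
\[
\gamma v_{k+1}=v_k-\mu_k\tau_k\ \text{ with }\mu_k\in\{1\pm\alpha\gamma\}\quad(k<\ell),\qquad\tau_\ell=v_\ell .
\]
Give such a sequence the cost $\sum_k(2v_k\tau_k-\alpha\tau_k^2)$. Suppose all costs are nonnegative. By scaling, the infimum of the cost subject to $v_1=v$ equals $\rho v^2$ for some finite $\rho\ge0$. Prepending one step gives $\rho v^2\le2v\tau-\alpha\tau^2+\rho\gamma^{-2}(v-\mu\tau)^2$ for all $v,\tau$ and both values of $\mu$. This contradicts Lemma~\ref{lem:form}. So some sequence has negative cost.

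For this sequence choose signs $c_k$ with $\mu_k=1+\alpha\gamma c_kc_{k+1}$. Set $y_1=0$, $y_{k+1}=y_k-\alpha c_k\tau_k$ and $a_k=v_k-c_ky_k$. For small $\epsilon$, use the unit features
\[
\phi_k=\Big(\epsilon a_k,\ c_k\sqrt{1-\epsilon^2a_k^2}\Big),\qquad k=1,\dots,\ell,
\]
with $\phi_{\ell+1}=0$. For $k<\ell$ we have
\[
a_k+c_ky_k-\gamma(a_{k+1}+c_{k+1}y_k)=v_k-\gamma v_{k+1}-\alpha\gamma c_kc_{k+1}\tau_k=\tau_k .
\]
Let $\theta_1=e_1$ and $\theta_{k+1}=H(\phi_k,\phi_{k+1})\theta_k$. Induction on $k\le\ell$, using this identity and $\tau_\ell=v_\ell$, gives
\[
\theta_k=(1,\epsilon y_k)+O(\epsilon^2),\quad
\phi_k^\tp\theta_k=\epsilon v_k+O(\epsilon^2),\quad
(\phi_k-\gamma\phi_{k+1})^\tp\theta_k=\epsilon\tau_k+O(\epsilon^2).
\]
Summing the increments of $\norm{\theta_k}^2$ yields $\norm{We_1}^2=1-\alpha\epsilon^2\sum_k(2v_k\tau_k-\alpha\tau_k^2)+O(\epsilon^3)$. This exceeds one for small $\epsilon$.
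\end{proof}

\section{More facts about episodes}

Fix compact intervals $J\subset K\subset(0,\infty)$ of positive length, with $J\subset(\alpha_*,\infty)$. Call a matrix function on $K$ \emph{realizable} if it is a limit of episode matrices $W(\cdot)$ in the norm
\[
\norm M_*=\sup_K\norm M+\sup_J\norm{M'}+\sup_J\norm{M''}.
\]
The derivatives and the larger interval $K$ are needed only for Theorem~\ref{thm:sets}. Products and limits of realizable functions are realizable. An episode in a subspace acts as the identity on the orthogonal complement, so each construction below can be applied to any chosen coordinates of a larger space.

\begin{lem}\label{lem:const}
Let $d\ge2$. The following constant functions are realizable in $\R^d$:
(i) $O\Pi_u$, where $O$ is a rotation of a plane containing the unit vector $u$;
(ii) $\diag(C,0)$, where $C$ is any contraction of $\R^{d-1}$.
\end{lem}
\begin{proof}
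The episode with the single feature $tu$ has matrix $I-\alpha t^2uu^\tp$. For small fixed $t>0$, its powers converge to $\Pi_u$ in $\norm\cdot_*$. Let $O$ have angle $\vartheta$, and let $u_j$ be $u$ rotated by $j\vartheta/N$. The product $\Pi_{u_N}\cdots\Pi_{u_0}$ is the identity on the orthogonal complement of the plane. On the plane it equals $\cos^N(\vartheta/N)\,O\Pi_u$. Letting $N\to\infty$ proves (i).

Take $u=e_d$ and rotate by $\pi$ in the plane of $e_d$ and a unit vector $x\in\R^{d-1}$. This gives $\diag(I-2xx^\tp,0)$. Reflections generate the orthogonal group, so (ii) holds for orthogonal $C$. For $u=e_i\sin\vartheta+e_d\cos\vartheta$ we have $\Pi_{e_d}\Pi_u\Pi_{e_d}=\diag(I-\sin^2\vartheta\,e_ie_i^\tp,0)$. The singular value decomposition now gives (ii).
\end{proof}

Let $\mathcal B$ be the set of real polynomials $f$ for which $\diag(f,0)$ is realizable in $\R^2$. It is closed under products and contains $0$, $\pm1$ and $1-\alpha$. Its convex hull $\mathcal C$ is therefore symmetric and closed under products, and every polynomial is a scalar multiple of an element of $\mathcal C$.

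\begin{lem}\label{lem:convex}
(i) For each $\alpha_0>\alpha_*$ there is $f\in\mathcal B$ with $f(\alpha_0)>1$.
(ii) If $f\in\mathcal C$, then $\diag(f,0,0,0)$ is realizable in $\R^4$.
\end{lem}
\begin{proof}
(i) Take $W$ from Lemma~\ref{lem:amp} and let $w$ be the unit vector along $W(\alpha_0)e_1$. By Lemma~\ref{lem:const}(i), $e_1w^\tp$ is realizable. So is $e_1w^\tp W\Pi_{e_2}=\diag(w^\tp We_1,0)$.

(ii) Write $f=\sum_{j=1}^Nw_jf_j$ with $f_j\in\mathcal B$, $w_j>0$ and $\sum_jw_j=1$. Put $S_j=w_1+\dots+w_j$ and $S_0=0$. Using the fourth coordinate as scratch space, we can apply any constant contraction to the first three coordinates, or multiply one of them by an element of $\mathcal B$. First erase all but the first coordinate $x$. We claim that after $j$ rounds the first three coordinates can be made equal to
\[
\Big(\sqrt{1-S_j}\,x,\quad0,\quad S_j^{-1/2}\textstyle\sum_{i\le j}w_if_i\,x\Big),
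\]
where the third entry is zero for $j=0$. In round $j$, rotate the first two coordinates to $(\sqrt{1-S_j}\,x,\sqrt{w_j}\,x)$ and multiply the second by $f_j$. Then apply the contraction $(y,z)\mapsto\big(0,(\sqrt{w_j}\,y+\sqrt{S_{j-1}}\,z)/\sqrt{S_j}\big)$ to the second and third. This proves the claim. After round $N$, swap the first and third coordinates.
\end{proof}

The next lemma turns amplification at each single learning rate into independent control of all learning rates in $J$.

\begin{lem}\label{lem:key}
If $f\in C^2(K)$ vanishes on $K\setminus J$, then $\diag(f,0,0,0)$ is realizable in $\R^4$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:convex}(i) and compactness, there are finitely many $f_j\in\mathcal B$ with $\max_jf_j>1$ on $J$. Averaging high even powers of them gives $F\in\mathcal C$ with $F\ge0$ on $K$ and $F\ge2$ on $J$. Put $M=\max_KF$ and
\[
\chi_N=1-\big(1-(F/M)^N\big)^{k_N},\qquad k_N=\lceil(2M/3)^N\rceil .
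\]
These polynomials have three properties.
\begin{enumerate}
\item We have $0\le\chi_N\le1$ on $K$.
\item By the binomial theorem, $\chi_N\in c_N\mathcal C$ with $c_N=(1+M^{-N})^{k_N}-1$. Since $k_NM^{-N}\to0$, we have $c_N\to0$.
\item On $J$ we have $(F/M)^N\ge(2/M)^N$. So $1-\chi_N$ and its first two derivatives are bounded on $J$ by a constant times $N^2k_N^2\exp(-(4/3)^N)$, which tends to zero.
\end{enumerate}
Choose a polynomial $q$ within $\epsilon$ of $f$ in $C^2(K)$. By property 2, $q\chi_N\in\mathcal C$ for large $N$. By property 3, $q\chi_N\to q$ in $C^2(J)$. On $K\setminus J$, property 1 gives $|q\chi_N-f|\le|q|\le\epsilon$. Thus $f$ lies in the $\norm\cdot_*$-closure of $\mathcal C$, and Lemma~\ref{lem:convex}(ii) finishes the proof.
\end{proof}

We may always assume that the features of an approximating episode span $\R^d$. Indeed, appending the one-step episodes $te_1,\dots,te_d$ changes its matrix by $O(t^2)$ in $\norm\cdot_*$.

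\section{Detailed proofs}

\subsection{A detailed proof for Theorem~\ref{thm:univ}}\label{app:univ}

We treat each mode separately and drop the index $i$. We first construct the matrices with zero rewards, and then add the inputs.

\paragraph{Matrices in (b).} Take $K=J$; if $J$ is a point, first enlarge it. Applying Lemma~\ref{lem:key} to the coordinates $(j,m+1,m+2,m+3)$ for $j=1,\dots,m$ shows that $\diag(D,0_3)$ is realizable for every diagonal $C^2$ function $D$. Together with Lemma~\ref{lem:const}(ii), this gives $\diag(C,0_3)$ for every constant matrix $C$.

Let $q$ be a polynomial and $j\ne l$. Choose a constant $c$ with $q+c>0$ on $J$, and let $D=I+(q+c-1)e_je_j^\tp$. Then
\[
I+q\,e_je_l^\tp=D(I+e_je_l^\tp)D^{-1}(I-c\,e_je_l^\tp).
\]
By the Smith normal form over $\R[\alpha]$, every square polynomial matrix is a product of such shears, constant matrices and a diagonal polynomial matrix. Hence $\diag(H,0_3)$ is realizable for polynomial $H$. The Weierstrass theorem gives uniform approximation for continuous $H$.

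\paragraph{Matrices in (a).} Let $\mathcal W$ be the semigroup of episode matrices in $\R^{m+1}$ at the given $\alpha$. Applying Lemma~\ref{lem:convex}(i) repeatedly to each coordinate shows that the closure of $\mathcal W$ contains $\diag(\Lambda I_m,0)$ for arbitrarily large $\Lambda$. By Lemma~\ref{lem:const}(ii), it contains $\diag(M,0)$ for every $M\in\R^{m\times m}$.

We claim that $\mathcal W$ contains a neighborhood of $I/2$. It contains $I-tuu^\tp$ for unit $u$ and $0\le t\le\alpha$, and hence every symmetric matrix with spectrum in $(0,1]$. Let $D$ be diagonal with distinct entries $d_j\in(3/4,1)$. On pairs of symmetric matrices, the product map has derivative $(X,Y)\mapsto XD+DY$ at $(D,D)$. The $(j,l)$ and $(l,j)$ entries of the image are $d_lX_{jl}+d_jY_{jl}$ and $d_jX_{jl}+d_lY_{jl}$. Since $d_j^2\ne d_l^2$ for $j\ne l$, the derivative is onto. So $\mathcal W$ contains a neighborhood of $D^2$. Multiplying by $D^{-2}/2\in\mathcal W$ proves the claim. The episode for this last factor has a nonzero feature along every axis, so the resulting features span $\R^{m+1}$.

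Let $H$ be invertible, and take $W=\left[\begin{smallmatrix}A&B\\C&E\end{smallmatrix}\right]\in\mathcal W$ close to $\diag(4H,0)$. The matrices
\[
L_1=\bmat{4HA^{-1}&0\\-CA^{-1}&1},\qquad L_2=\bmat{I&-A^{-1}B\\0&1}
\]
are close to $I$. Therefore $\mathcal W$ contains $(L_1/2)W(L_2/2)=\diag(H,\nu)$, where $\nu=(E-CA^{-1}B)/4$ is as small as we wish.

If $\alpha\ge1/(1+\gamma)$, choose $x,y\in[0,1]$ with $\alpha x(x+\gamma y)=1$. The episode with features $xe_j,-ye_j$ has matrix exactly $\Pi_{e_j}$. Every square matrix is a product of invertible matrices and coordinate projections, so singular $H$ are covered as well.

\paragraph{Inputs in (a) and (b).} Choose $t\in(0,1]$ such that $\beta=1-\alpha t^2$ is positive for all learning rates considered. Join $N$ one-step episodes with feature $te_j$ and rewards $r_1,\dots,r_N$. This changes only coordinate $j$, by
\[
x\mapsto\beta^Nx+\alpha t\textstyle\sum_{l=1}^Nr_l\beta^{N-l}.
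\]
The sum is an arbitrary polynomial in $\alpha$ of degree less than $N$. The episode is balanced exactly when this polynomial vanishes at $\alpha=0$. Do this for $j=1,\dots,m$ with a common $N$. For any polynomial vector $q$, we obtain a balanced episode with map
\[
\theta\mapsto\diag(\beta^NI_m,I)\,\theta+(\alpha^2q(\alpha),0).
\]
Choose $\alpha^2q=G$ in (a), and $\alpha^2q$ within $\epsilon$ of $G$ on $J$ in (b). Precede this episode by the one constructed above for the matrix $\beta^{-N}H$. The result is balanced and has the required map.

\paragraph{Part (c).} Multiplying all features by $\sqrt{\alpha/\alpha_*}$ and using the learning rate $\alpha_*$ leaves every $H(\phi,\psi)$ unchanged. So we may assume $\alpha=\alpha_*$. Apply Lemma~\ref{lem:lyap} along the features $0,\phi_1,\dots,\phi_\ell,0$, and note that $V(\theta,0)=\norm\theta^2$.\qed

\subsection{A detailed proof for Theorem~\ref{thm:below}}\label{app:below}

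\paragraph{Part (a).} Consider the recursion with zero rewards, and rescale to $\alpha=\alpha_*$ as above. The quantity $V_k=V(\theta^k,\phi(s^k))$ lies between $(1-\alpha_*\rho_*)\norm{\theta^k}^2$ and $\norm{\theta^k}^2$, and never increases. Choose $L$ such that from each state there is a path of $L$ transitions, with positive probability, whose first $L$ states include all states. If $V$ is constant along such a path, Lemma~\ref{lem:lyap} shows that $\theta$ is constant and orthogonal to every feature, so $\theta=0$. By compactness, $V$ shrinks along these paths by a fixed factor less than one.

Hence for each $q\ge1$ there is $c_q<1$ with $\E[V_{k+L}^{q/2}\mid\theta^k,s^k]\le c_qV_k^{q/2}$. The product of $k$ consecutive matrices $H$ therefore decays exponentially in $L^q$, uniformly in the starting state. Stability follows from \eqref{eq:mss}. With general rewards, unrolling \eqref{eq:td} and applying Minkowski's inequality bounds all moments.

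\paragraph{Part (b).} Let $0<a\le a_0$ and $\alpha=a\omega$, where $\omega\in\mathbb C$ and $a_0|\omega|^2\le\alpha_*$. For $\theta\in\mathbb C^d$ put $V(\theta,\phi)=\norm\theta^2-a\rho_*|\phi^\tp\theta|^2$. With $v,\tau$ as in Lemma~\ref{lem:lyap} and $c=a\phi^\tp\psi\in[-a_0,a_0]$, the same computation gives
\[
\frac{V(\theta,\phi)-V(\theta^+,\psi)}a\ge2\real(\omega\tau\bar v)-\alpha_*|\tau|^2+\frac{\rho_*}{\gamma^2}\big|v-(1+\omega\gamma c)\tau\big|^2-\rho_*|v|^2 .
\]
At $\omega=1$ this Hermitian form is positive definite for all $|c|\le a_0$, by Lemma~\ref{lem:form}. By compactness there is $\kappa=\kappa(\gamma,a_0)\in(0,1)$ such that $V$ never increases when $|\omega-1|<\kappa$. All products of the matrices $H$ along paths are then uniformly bounded. Each block of $\HH^k$ is a sum of Kronecker squares of such products, weighted by path probabilities. So $\sigma(\HH(\alpha))\le1$ on the disc $|\alpha-a|<\kappa a$.

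We use two classical theorems \cite[Chapters 4 and 6]{ransford}. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. As $R(0)=0$, the function $R$ is superharmonic on $\mathbb C$ and is not identically $+\infty$ on any disc. Thus $u(z)=R(a+\kappa az)$ is nonnegative and superharmonic on the unit disc. By the Riesz decomposition theorem,
\[
u(z)=u_0(z)+\int\Gamma(z,w)\,d\nu(w),\qquad\Gamma(z,w)=\log\left|\frac{1-\bar wz}{z-w}\right|,
\]
where $u_0\ge0$ is harmonic and $\nu$ is a positive measure on the disc.

On $[-1/2,1/2]$, the average of each of the functions $u_0$ and $\Gamma(\cdot,w)$ is at most an absolute constant $C_0$ times its minimum. For $u_0$, and for $\Gamma(\cdot,w)$ with $|w|\ge3/4$, this is Harnack's inequality on $|z|<3/4$. For $|w|\le3/4$, the function $\Gamma(\cdot,w)$ is uniformly bounded away from zero on the segment, and its integral is uniformly bounded. Integrating in $w$, we conclude that the average of $R$ on $I_a=[a-\kappa a/2,a+\kappa a/2]$ is at most $C_0\min_{I_a}R$.

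Finally, cover $[a/2,a]$ by $O(1/\kappa)$ intervals $I_{a_j}$ with $a_j\in[a/2,a]$, such that consecutive ones overlap in at least half of each. The minimum of $R$ on one interval is at most its average on the overlap, which is at most $2C_0$ times its minimum on the neighbor. All these minima are therefore comparable, with a constant depending only on $\kappa$. Summing the integrals over the cover gives \eqref{eq:harnack}.\qed

\subsection{A detailed proof for Theorem~\ref{thm:sets}}\label{app:sets}

\paragraph{Necessity.} The entries of $\HH(\alpha)$ are polynomials. So $\mathcal U$ is closed in $(0,\infty)$, and is semialgebraic by the Tarski--Seidenberg theorem \cite{bpr}. It avoids $(0,\alpha_*]$ by Theorem~\ref{thm:below}. Hence it is a finite union of closed intervals in $(\alpha_*,\infty)$. Since $\sigma(\HH(0))=1>\sigma(\HH(\alpha_*))$, some coefficient of the characteristic polynomial of $\HH(\alpha)$ is a nonconstant polynomial in $\alpha$. This forces $\sigma(\HH(\alpha))\to\infty$ as $\alpha\to\infty$.

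\paragraph{Four episodes.} Let $\mathcal U$ be of the stated form. Let $a_1=\min\mathcal U$, and let $c$ be the maximum of $2$ and the finite endpoints of $\mathcal U$. Then $\mathcal U$ is the union of $[c,\infty)$ and finitely many intervals $[a,b]\subset[a_1,c]$. Choose $\alpha_*<a'<a''<a_1$, and set $K=[\alpha_*,c]$ and $J=[a',c]$. Choose a $C^2$ function $\zeta:K\to[0,1]$ that equals $0$ on $[\alpha_*,a']$ and $1$ on $[a'',c]$. Put
\[
\kappa=\frac1{12c^2},\qquad\mathcal R=\{(x,y):|x|\le2\kappa c^2,\ |y|\le3\kappa c\},\qquad h_{x,y}(\alpha)=1-\kappa\alpha^2+x+y\alpha .
\]
For $(x,y)\in\mathcal R$ we have $1/2\le h_{x,y}\le3/2$ on $K$. Let $h_1,\dots,h_4$ correspond to the corners of $\mathcal R$. The bilinear interpolation weights $p_j(x,y)$ form a probability vector, are positive in the interior of $\mathcal R$, and satisfy $\sum_jp_jh_j=h_{x,y}$.

By Lemma~\ref{lem:key}, there are episodes with features spanning $\R^4$ whose matrices $W_j$ are arbitrarily close in $\norm\cdot_*$ to $\diag(\zeta\sqrt{h_j},0,0,0)$. Then $\mathcal T_{x,y}=\sum_jp_j(x,y)W_j\otimes W_j$ is close in $\norm\cdot_*$ to $\diag(\zeta^2h_{x,y},0,\dots,0)$, uniformly on $\mathcal R$. The spectral radius is continuous. It is smooth near $\diag(t,0,\dots,0)$ for $t\in[1/2,3/2]$, where it is a simple positive eigenvalue. So for any $\epsilon>0$ we can arrange that
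\[
\sigma(\mathcal T_{x,y})=\zeta^2h_{x,y}+\Delta_{x,y},\qquad|\Delta_{x,y}|\le\epsilon\text{ on }K,\qquad|\Delta'_{x,y}|,|\Delta''_{x,y}|\le\epsilon\text{ on }[a'',c],
\]
with $\Delta$ and $\Delta'$ jointly continuous on $\mathcal R\times[a'',c]$. Fix $\epsilon$ so small that
\begin{equation}\label{eq:eps}
\epsilon<\kappa,\qquad(2+c)\epsilon<\kappa(a_1-a'')^2 .
\end{equation}
The four episodes depend only on $\gamma$, $a_1$ and $c$.

\paragraph{One interval.} Fix $[a,b]\subset[a_1,c]$. Let $l(\alpha)=l_0+l_1\alpha$ interpolate $\Delta_{x,y}$ at $a$ and $b$, or be its tangent at $a$ if $a=b$. Then $|l_1|\le\epsilon$, and $|l|\le(1+c)\epsilon$ on $[0,c]$. By \eqref{eq:eps}, the continuous map
\[
(x,y)\mapsto\big(-\kappa ab-l_0,\ \kappa(a+b)-l_1\big)
\]
sends $\mathcal R$ into its interior. Brouwer's theorem gives a fixed point. There all $p_j$ are positive and $h_{x,y}=1-\kappa(\alpha-a)(\alpha-b)-l$. For $\alpha\in[a'',c]$, the interpolation error formula gives a point $\tilde\alpha\in[a'',c]$ with
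\[
\sigma(\mathcal T_{x,y}(\alpha))-1=\big(-\kappa+\tfrac12\Delta''_{x,y}(\tilde\alpha)\big)(\alpha-a)(\alpha-b).
\]
The first factor is negative. For $\alpha\in[\alpha_*,a'']$ we have $\sigma(\mathcal T_{x,y})\le1-\kappa(a_1-a'')^2+(2+c)\epsilon<1$. Hence, for $\alpha\in K$, we have $\sigma(\mathcal T_{x,y}(\alpha))\ge1$ exactly when $\alpha\in[a,b]$.

\paragraph{Assembly.} Give each interval $[a,b]$ its own block of four coordinates, carrying the four episodes with the probabilities just found. Add a one-dimensional block carrying the episode with the single feature $\sqrt{2/c}$. Its matrix is $1-2\alpha/c$, which has modulus at least one exactly for $\alpha\ge c$. Form the episodic instance with $\eta=1/2$ and IID episodes, where a block is chosen uniformly and then an episode of that block is drawn.

With zero rewards, the iterate does not move at terminal states. The waiting times are geometric and independent of the episode indices, and episodes have bounded length. So the summability condition in \eqref{eq:mss} holds for the instance if and only if it holds for \eqref{eq:sampled}. In \eqref{eq:sampled}, each block follows its own IID system with independent geometric pauses. Thus the instance is stable if and only if every block is. This identifies the unstable set on $[\alpha_*,\infty)$ as $\mathcal U$, and Theorem~\ref{thm:below} covers smaller $\alpha$.

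Let $L$ bound the episode lengths, and let $\bar p_j$ be the probability of drawing episode $j$. From any state, the chain is at $o_j$ after $L+1$ steps with probability at least $2^{-L-1}\bar p_j$. This Doeblin condition bounds the total variation mixing time in terms of $L$, which depends only on $\gamma$, $a_1$ and $c$.\qed

\subsection{A detailed proof for Theorem~\ref{thm:undec}}\label{app:undec}

For rational $H$, the construction in Theorem~\ref{thm:univ}(a) is effective. For each length $\ell$, the existence of an episode with zero rewards, spanning features and $W(\alpha)=\diag(H,\nu)$, $|\nu|\le1/2$, is a first order statement over the reals with rational coefficients. It can be decided, and an algebraic solution can be computed when one exists \cite{bpr}. Trying $\ell=1,2,\dots$ terminates by the theorem. Below we use IID episodes and $\eta=1/2$. Within an episode, $\norm{\theta^k}$ is at most a constant times its value at the start.

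\paragraph{Part (a).} An input to Post's correspondence problem is a finite list of pairs $(a_i,b_i)$ of nonempty strings over the digits $\{1,2\}$. A solution is a nonempty index sequence $\omega=i_1\cdots i_l$ with $a_{i_1}\cdots a_{i_l}=b_{i_1}\cdots b_{i_l}$. Existence of a solution is undecidable \cite{post}. Reading strings as decimal integers and writing $|a_i|$ for length, put
\[
B_i=\bmat{10^{|a_i|}&0&a_i\\0&10^{|b_i|}&b_i\\0&0&1},\qquad A_i=\frac{B_i\otimes B_i}\Lambda,
\]
where the integer $\Lambda$ is large enough that all $\norm{A_i}\le1$. Put also
\[
v=\tfrac14\,e_3\otimes e_3,\qquad u=\tfrac1{10}\big(e_3\otimes e_3-2(e_1-e_2)\otimes(e_1-e_2)\big).
\]
Let $A_\omega=A_{i_l}\cdots A_{i_1}$, and let $a_\omega,b_\omega$ be the two concatenations, read as integers. Then
\[
u^\tp A_\omega v=\tfrac1{40}\Lambda^{-l}\big(1-2(a_\omega-b_\omega)^2\big).
\]
This is positive if $\omega$ is a solution and negative for every other nonempty $\omega$.

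On vectors $(h,X)\in\R\times\R^9$, consider the mode $I/2$ and, for each $i$, the two modes
\[
M_i(h,X)=(h,\ A_iX),\qquad M_i'(h,X)=\big(h+u^\tp X,\ A_i(X/4+hv)\big).
\]
They are invertible, because $A_i$ is invertible and $4u^\tp v\ne1$. Simulate them with $d=11$. Give every mode a positive rational probability, with that of $I/2$ so close to one that $\E\norm{W_{i_t}}^2<1$. The instance is then stable. Start it at a terminal state with $\theta^0=e_1$. The eleventh coordinate is zero at the start of every episode. The mode $I/2$ only scales the state, so we can ignore it when proving an upper bound.

Since $\norm u\le1/2$ and $\norm v=1/4$, all modes preserve the conditions $h>0$ and $\norm X\le h$. Hence $X$ is always a nonnegative combination of vectors $A_\omega v$ with $\omega$ nonempty. If there is no solution, then $u^\tp X\le0$ and $h$ never increases. So $\norm{\theta^k}$ is bounded by a deterministic constant, and all moments are bounded.

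Suppose instead that $\omega=i_1\cdots i_l$ is a solution. Repeat the round $M'_{i_1},M_{i_2},\dots,M_{i_l}$, starting from a positive multiple of $e_1$. Then
\[
h_{t+1}=h_t+u^\tp X_t,\qquad X_{t+1}=A_\omega(X_t/4+h_tv).
\]
Every power of $\omega$ is a solution, so $h_t$ is nondecreasing and $h_{t+1}\ge h_t+(u^\tp A_\omega v)h_{t-1}$ for $t\ge1$. Thus $h_t$ grows exponentially. Take the initial state to be the terminal state of the mode $I/2$. The event that $t$ such rounds follow the first episode, with no waiting at any terminal state, has probability at least $p^t$ for some $p>0$, and ends at a deterministic time. Hence $\sup_k\E\norm{\theta^k}^q=\infty$ for large $q$. Deciding whether all moments are bounded would therefore decide Post's problem.

\paragraph{Part (b).} It is undecidable whether some product of matrices from a given finite set of $3\times3$ integer matrices is zero \cite{paterson}. Simulate such a set with $d=4$ and uniform probabilities.

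If some product is zero, the corresponding sequence of episodes occurs almost surely. From then on the first three coordinates of $x^t$ vanish, and the fourth shrinks by a factor of at least two in each episode. So $\theta^k\to0=\theta^*$ almost surely from every initial condition.

If no product is zero, each product is a nonzero integer matrix and has a column of norm at least one. On every trajectory from a terminal state, the three runs started at $e_1,e_2,e_3$ then cannot all converge to zero. So almost sure convergence fails for at least one of them.\qed

\end{document}
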